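\documentclass[11pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{On minimizing maximum lateness of coupled tasks $(p,p,b_j)$:\\ short proofs for the agreeable and disagreeable cases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider jobs that consist of a task of length $p>0$, an exact delay of $p$, and a task of length $b_j\geq 0$, and that share a single machine. Kubiak gave polynomial time algorithms that minimize maximum lateness when the lengths $b_j$ are nondecreasing in the due dates (the \emph{agreeable} case) or nonincreasing in them (the \emph{disagreeable} case). We give a short, self-contained proof that both cases are polynomial. The first is solved by one recurrence, and the second by repeated use of one greedy rule. Both algorithms are strongly polynomial. We do not settle the complexity of the general problem.
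\end{abstract}

\section{Introduction}

Background on coupled tasks and their applications can be found in Khatami et al.\ \cite{KSC20} and in Chen and Zhang \cite{CZ21}. We use the three-field notation of Graham et al.\ \cite{GLLRK79}, where a triplet $(a_j,l_j,b_j)$ lists the lengths of the first task, the exact delay, and the second task of job $j$.

The best understood objective is makespan. Orman and Potts \cite{OP97} solved $1|(p,p,b_j)|C_{\max}$ in polynomial time and proved $1|(a,p,b_j)|C_{\max}$ strongly NP-hard. For total completion time, $1|(p,p,b_j)|\sum C_j$ is polynomial by Chen and Zhang \cite{CZ21}. The problem $1|(p,p,b_j)|L_{\max}$, left open in \cite{KSC20}, was taken up by Kubiak \cite{K26}.

In this problem $n$ jobs are available at time $0$. Job $j$ has a first task of length $p>0$ and a second task of length $b_j\geq 0$, which must begin exactly $p$ time units after the first ends. The tasks run on one machine without preemption or overlap. In particular, a task of length zero cannot lie strictly inside another task. If job $j$ has due date $d_j$ and its second task ends at $C_j$, then its lateness is $L_j=C_j-d_j$. We minimize $L_{\max}=\max_j L_j$. An instance is \emph{agreeable} if the jobs can be numbered so that
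\[
d_1\leq\dots\leq d_n \quad\text{and}\quad b_1\leq\dots\leq b_n,
\]
and \emph{disagreeable} if they can be numbered so that
\[
d_1\leq\dots\leq d_n \quad\text{and}\quad b_1\geq\dots\geq b_n.
\]
We fix such a numbering and compare jobs by their numbers. The main result of \cite{K26} is the following.

\begin{theorem}\label{main}
The problem $1|(p,p,b_j)|L_{\max}$ is solvable in polynomial time for agreeable instances and for disagreeable instances.
\end{theorem}

The proof in \cite{K26}, the only one we know of, has twenty-five lemmas. For the agreeable case it searches a graph whose paths may repeat or miss jobs, and then repairs those paths. For the disagreeable case it determines the possible ends of an optimal schedule and trims them off one at a time. Both algorithms run inside a binary search.

Section \ref{A} solves the agreeable case by a recurrence whose subproblems may omit a given number of jobs. It builds only genuine schedules, so nothing needs repair. Section \ref{D} solves the disagreeable case by a greedy rule that makes all positions of a schedule start as early as possible at once, so the ends need not be described. The two algorithms take $O(n^3)$ and $O(n^4\log n)$ arithmetic operations and comparisons. These bounds are for the schedules considered in \cite{K26}, namely sequences of singletons and interlaced pairs, which is no restriction if all $b_j>0$. Tasks of length zero permit further schedules, and Section \ref{Z} shows that both cases stay polynomial when these are admitted too. For completeness, Section \ref{G} recalls the test of \cite{K26} for general instances with a given partition of the jobs.

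No proof below relies on a cited result, but several ideas are borrowed. The decomposition into singletons and pairs goes back to \cite{OP97}. The exchanges in Lemmas \ref{shift}, \ref{order}, \ref{tail} and \ref{shape} are condensed from those of \cite{K26}. Computing $L_{\max}$ by adding jobs at the front of a schedule is standard in batch scheduling, see Wagelmans and Gerodimos \cite{WG00}. Repeated tightening of restrictions on the positions of jobs is in the spirit of the algorithm of Lazarev et al.\ \cite{LAW17} for jobs of equal length. The simplification comes from Lemmas \ref{rec}, \ref{greedy} and \ref{loop}.

\subsection{Pairs and singletons}\label{P}

A job $j$ that starts at $t$ completes at $t+2p+b_j$. It is \emph{short} if $b_j\leq p$ and \emph{long} otherwise. Let a job $i$ with $b_i>0$ start at $t$, and suppose that the next job $k$ starts before $C_i$. The first task of $k$ must fill the delay of $i$, so $k$ starts at $t+p$. Its second task starts at $t+3p$, so $i$ is short. The delay of $k$ holds the second task of $i$, so no further job starts before $C_k$.

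Thus, if all $b_j>0$, a schedule is a sequence of \emph{blocks}. A block is either a \emph{singleton} $k$, of length $2p+b_k$, or a \emph{pair} $(i,k)$ with $i$ short, of length $3p+b_k$. We may start at time $0$ and leave no gaps between blocks. Until Section \ref{Z}, a schedule means such a sequence, and $b_j=0$ is allowed.

We call $k$ the \emph{closer} of either block, and $i$ the \emph{leader} of the pair. A leader completes no later than its closer. All start times follow from one rule:
\begin{equation}\label{gap}
\text{the next job starts $p$ after the start of a leader, and $2p+b_k$ after the start of a closer $k$.}
\end{equation}

A change of a schedule is \emph{safe} if each job $j$ that it delays completes no later than some job $i<j$ did before the change. Since $d_i\leq d_j$, a safe change does not increase $L_{\max}$.

\begin{lemma}\label{shift}
Replacing $j\,(i,k)$ by $(i,j)\,k$ is safe if $i<j$. The reverse replacement is safe if $k<i$. Neither changes the makespan.
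\end{lemma}

\begin{proof}
Measure time from the start of the two blocks. Job $k$ starts at $3p+b_j$ in both arrangements. The first replacement delays only $j$, which then completes at $3p+b_j$, whereas $i$ used to complete at $4p+b_j+b_i$. The reverse delays only $i$, which then completes no later than $k$.
\end{proof}

\section{Agreeable case}\label{A}

In this section $b_1\leq\dots\leq b_n$. The short jobs are $1,\dots,h$, where $0\leq h\leq n$.

\subsection{Order of closers}

\begin{lemma}\label{order}
There is an optimal schedule in which the closers are in increasing order and every short closer is smaller than all jobs after it.
\end{lemma}

\begin{proof}
Take an optimal schedule whose sequence of jobs is lexicographically smallest. If the claim fails for it, then some closer $k$ precedes a job $i<k$, where $i$ is a closer or $k$ is short. Swap $i$ and $k$. All leaders remain short, and $i$ completes earlier. By (\ref{gap}), the position to which $k$ moves starts $b_k-b_i\geq0$ earlier than before, so $k$ completes exactly when $i$ did. Again by (\ref{gap}), no other job is delayed. The swap is therefore safe and gives a lexicographically smaller sequence, a contradiction.
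\end{proof}

\subsection{Sequences with long closers}

\begin{lemma}\label{tail}
Let $Y$ be a set of short jobs and let $0\leq q\leq\min\{|Y|,n-h\}$. Among the schedules whose closers are $h+1,\dots,n$ in this order and whose leaders are any $q$ jobs of $Y$, maximum lateness is minimized by
\begin{equation}\label{T}
(y_1,h+1)\dots(y_q,h+q)\ \ h+q+1\ \dots\ n,
\end{equation}
where $y_1,\dots,y_q$ are $q$ jobs of $Y$ with the largest values of $d_y-b_y$, in nondecreasing order of these values.
\end{lemma}

\begin{proof}
Every leader is smaller than every closer, so by Lemma \ref{shift} we may move the leaders to the first $q$ blocks. By (\ref{gap}), the start times of all positions are then fixed, whichever jobs lead. A leader $y$ that starts at $t$ has lateness $t+2p-(d_y-b_y)$. Hence it is best to use the largest values of $d_y-b_y$, and to give later starts to larger values.
\end{proof}

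\subsection{The algorithm for the agreeable case}

In a pair $(x,j)$ with $x>j$ we have $L_x\leq L_j$, and the length of the pair does not depend on $x$. Any short job $x>j$ that the rest of the schedule omits can therefore lead $j$. This suggests the following subproblems.

For $1\leq j\leq h+1$ and $0\leq c\leq h+1-j$, let $F(j,c)$ be the smallest maximum lateness of a schedule of the jobs $j,\dots,n$ from which \emph{exactly $c$ short jobs, chosen freely, are omitted}. The empty schedule has value $-\infty$, and $F(j,c)=+\infty$ for all other $c$. We want $F(1,0)$.

Let $G(j,c)$ be the maximum lateness of (\ref{T}) for $Y=\{j,\dots,h\}$ and $q=|Y|-c$, or $+\infty$ if $q>n-h$. By Lemma \ref{order}, $F(h+1,0)=G(h+1,0)$. For $k\leq h$ put
\[
E(k,c)=2p+b_k+\max\{-d_k,\ F(k+1,c)\}.
\]
This is the maximum lateness of the singleton $k$ followed by a schedule that attains $F(k+1,c)$.

\begin{lemma}\label{rec}
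For $1\leq j\leq h$ and $0\leq c\leq h+1-j$, the value $F(j,c)$ is the minimum of the following terms:
\[
\begin{array}{lll}
\mathrm{(a)} & G(j,c) & \text{no closer is short;}\\[2pt]
\mathrm{(b)} & F(j+1,c-1) & \text{$j$ is omitted;}\\[2pt]
\mathrm{(c)} & E(j,c) & \text{first block $j$;}\\[2pt]
\mathrm{(d)} & p+E(j,c+1) & \text{first block $(x,j)$;}\\[2pt]
\mathrm{(e)} & \max\{2p+b_j-d_j,\ p+E(k,\,c-(k-j-1))\},\quad j<k\leq h\quad & \text{first block $(j,k)$.}
\end{array}
\]
\end{lemma}

\begin{proof}
Each term other than $+\infty$ is the value of a schedule of the indicated kind that omits $c$ short jobs. This is immediate for (a)--(c). For (d), take a schedule that attains $F(j+1,c+1)$, pick a short job $x>j$ that it omits, and put $(x,j)$ in front; recall that $L_x\leq L_j$. For (e), omit $j+1,\dots,k-1$ and put $(j,k)$ in front of a schedule that attains $F(k+1,c-(k-j-1))$. Thus $F(j,c)$ is at most the minimum.

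Conversely, take a schedule that attains $F(j,c)$. Its jobs form an agreeable instance, so we may assume that it is as in Lemma \ref{order}. If no closer is short, then its value is at least (a) by Lemma \ref{tail}. If $j$ is omitted, then its value is at least (b). Otherwise the first closer $k$ is short, and all jobs after it are larger than $k\geq j$. Hence $j$ lies in the first block, which is $j$, $(x,j)$ or $(j,k)$. In the last case $j+1,\dots,k-1$ must be omitted. The remaining blocks schedule the jobs $k+1,\dots,n$ with $c$, $c+1$ or $c-(k-j-1)$ short jobs omitted, respectively. So the value is at least (c), (d) or (e).
\end{proof}

The algorithm computes $F(j,c)$ for $j=h+1,h,\dots,1$. There are $O(n^2)$ values, and after one sort by $d_y-b_y$ each takes $O(n)$ time. The first paragraph of the proof shows how to recover a schedule. This solves the agreeable case in $O(n^3)$ time.

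\section{Disagreeable case}\label{D}

In this section $b_1\geq\dots\geq b_n$. The long jobs are $1,\dots,g$, where $0\leq g\leq n$, and
\begin{equation}\label{mono}
i\leq j\quad\text{implies}\quad b_i-d_i\geq b_j-d_j.
\end{equation}

\subsection{Shapes of sequences}

Number the positions of a schedule $1,\dots,n$ in order of start time. The \emph{shape} of the schedule records which positions hold leaders. It suffices to try $n+1$ shapes.

\begin{lemma}\label{shape}
Without increasing maximum lateness or makespan, any schedule can be changed into one that consists of some singletons, then some pairs, and then at most one singleton.
\end{lemma}

\begin{proof}
If a block of short jobs directly precedes a block with a long closer $k$, swap the two blocks. This is safe, since the delayed jobs are larger than $k$ and complete by the old $C_k$. So we may assume that the blocks with long closers come first.

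Among these blocks, replace $(i,j)\,k$ by $j\,(i,k)$ until all singletons precede all pairs. This is safe by Lemma \ref{shift}, as $k$ is long and $i$ is short.

Among the other blocks, replace $j\,(i,k)$ by $(i,j)\,k$ if $i<j$, and by $(j,i)\,k$ if $j<i$, until all pairs precede all singletons. The first replacement is safe by Lemma \ref{shift}. The second delays no job, as $b_i\leq b_j$. Finally, pair up the short singletons at the end from left to right, which delays no job. None of these steps increases the makespan.
\end{proof}

\subsection{The earliest schedule of a given shape}

Fix a shape. Let $S(x)$ be the job in position $x$ of a schedule $S$, and let $t_x(S)$ be its start time. By (\ref{gap}),
\begin{equation}\label{start}
t_z(S)=\kappa_z+\sum_{x\in K_z}b_{S(x)},
\end{equation}
where $K_z$ is the set of closer positions before $z$, and $\kappa_z$ does not depend on $S$. Make a \emph{list} of all positions: first the leader positions in any order, then the closer positions from last to first. Every $K_z$ is a final segment of this list.

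Let $r=(r_1,\dots,r_n)$ be a vector of integers with $r_x\geq g$ at the leader positions. An assignment $S$ of the jobs to the positions, one to each, \emph{obeys} $r$ if $S(x)>r_x$ for all $x$. Its leaders are then short, so it is a schedule. The \emph{greedy rule} goes through the list and gives each position $x$ the smallest unused job larger than $r_x$. It \emph{fails} if there is no such job.

\begin{lemma}\label{greedy}
If a schedule $S$ obeys $r$, then the greedy rule does not fail, and its schedule $S_r$ satisfies $t_z(S_r)\leq t_z(S)$ for every position $z$.
\end{lemma}

\begin{proof}
We turn $S$ into $S_r$ along the list. Suppose that $S$ agrees with the greedy rule at the positions listed before $x$. The job $j=S(x)$ is available to the rule at $x$, so the rule picks a job $i\leq j$. If $i<j$, then $i=S(y)$ for some $y$ listed after $x$. Swap $i$ and $j$ in $S$. The result obeys $r$, because $i>r_x$ and $j>i>r_y$. Every $K_z$ that contains $x$ also contains $y$, and $b_j\leq b_i$, so no sum in (\ref{start}) increases. Now $S$ agrees with the rule at $x$ as well, and we continue.
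\end{proof}

\subsection{The algorithm for the disagreeable case}

For a given shape the algorithm is as follows.

\medskip
\emph{Initial step}: Set $r_x:=g$ at the leader positions and $r_x:=0$ at the others.

\emph{Main step}: Run the greedy rule, and stop if it fails. Otherwise record $S_r$, take a position $x$ whose job has the largest lateness in $S_r$, set $r_x:=S_r(x)$, and repeat the main step.

\begin{lemma}\label{loop}
The algorithm records at most $n^2$ schedules. For every schedule $S$ of the given shape, one of them has maximum lateness at most $L_{\max}(S)$.
\end{lemma}

\begin{proof}
Each recorded schedule raises some $r_x$, and $0\leq r_x\leq n$ throughout. This gives the bound.

The schedule $S$ obeys the initial vector, and by Lemma \ref{greedy} it does not obey the final one. Consider the step in which it stops obeying. Let $r$ be the vector at the start of this step, and let $x$ be the position chosen. Then $i=S(x)$ and $j=S_r(x)$ satisfy $i\leq j$. By Lemma \ref{greedy} and (\ref{mono}),
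\[
L_{\max}(S)\ \geq\ t_x(S)+2p+b_i-d_i\ \geq\ t_x(S_r)+2p+b_j-d_j\ =\ L_{\max}(S_r).\qedhere
\]
\end{proof}

Run the algorithm for each of the at most $n+1$ shapes in Lemma \ref{shape}, and return the best recorded schedule. It is optimal by Lemmas \ref{shape} and \ref{loop}. With the unused jobs kept in a balanced search tree, a main step takes $O(n\log n)$ time. This solves the disagreeable case in $O(n^4\log n)$ time, and completes the proof of Theorem \ref{main} in the setting of \cite{K26}.

\section{General instances with a given partition}\label{G}

The test in this section and its exchange argument are due to Kubiak \cite{K26}. They are not needed for Theorem \ref{main}. Let the due dates be arbitrary, and prescribe the set $P$ of closers and the set $T$ of leaders, the latter all short. Every schedule with this partition has makespan $C=p|T|+\sum_{k\in P}(2p+b_k)$. Given $\lambda$, call such a schedule \emph{good} if $L_{\max}\leq\lambda$.

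\begin{lemma}
Suppose that a good schedule exists. Let $k$ have the largest $b_k$ among the jobs of $P$ with $C-d_k\leq\lambda$. If $i\in T$ satisfies $C-p-b_k+b_i-d_i\leq\lambda$, then some good schedule ends with $(i,k)$. If there is no such $i$, then some good schedule ends with the singleton $k$.
\end{lemma}

\begin{proof}
The last closer $l$ of a good schedule has $b_l\leq b_k$. Swapping $k$ and $l$ delays no job other than $k$, so the schedule stays good. The expression in the statement is the lateness of $i$ as the leader of $k$. If no $i$ qualifies, then $k$ is a singleton. Otherwise make $i$ the leader of $k$, and put the former leader of $k$, if any, in the place of $i$. No job other than $i$ is delayed.
\end{proof}

Remove the last block and repeat. A good schedule exists if and only if this process uses up all jobs. For integer data, binary search on $\lambda$ gives the best schedule with the prescribed partition.

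\section{Second tasks of length zero}\label{Z}

A task of length zero may be placed between two adjacent tasks, so more than two jobs can interlace. We now admit all such schedules. Read a schedule from left to right. Whenever a block would begin with a job $z$ with $b_z=0$, make $z$ a block of its own, called a \emph{stub}. A stub has length $p$, and its job completes $p$ after the stub ends. Every other block begins with a job whose second task has positive length, so it is a singleton or a pair as in Section \ref{P}. Conversely, any sequence of singletons, pairs and stubs without gaps is feasible, since the second task of a stub falls at the end of the first task of the next job, if any. So only stubs have to be added to the two algorithms.

\emph{Agreeable case.} Allow stubs in the definition of $F$. If $b_j>0$, no stub can occur and Lemma \ref{rec} stands. If $b_j=0$, then
\[
F(j,c)=\min\bigl\{F(j+1,c-1),\ \ p+E(j,c+1),\ \ \max\{2p-d_j,\ p+F(j+1,c)\}\bigr\}.
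\]
As before, these are the best values when $j$ is omitted, when the first block is $(x,j)$, and when it is the stub $j$. To see that they suffice, suppose that $j$ is scheduled. Swap $j$ with the first job $z$ in the schedule that has $b_z=0$, which is safe. Now $j$ is a stub or closes a pair, and no stub precedes it. Move its block to the front. The delayed jobs complete by the old $C_j$, so this is safe too. The time remains $O(n^3)$.

\emph{Disagreeable case.} Unless all blocks are stubs, let $B$ be the last block that is not a stub, and let $i$ be its first job. Since $b_i>0$, job $i$ is smaller than the jobs of all stubs. Move the stubs that precede $B$ to directly before $B$. Their jobs complete before $C_i$ and no other job is delayed, so this is safe. Then apply Lemma \ref{shape} to the singletons and pairs before $B$. The result consists of a shape from that lemma, some stubs, one more block, and some stubs. Including the shape with stubs only, this leaves $O(n^3)$ shapes.

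A stub position, like a leader position, adds $p$ to later start times whichever job it holds. List it with the leader positions, and take as its initial $r_x$ the number of jobs with $b_j>0$. Lemmas \ref{greedy} and \ref{loop} then hold with the same proofs, and the time is $O(n^6\log n)$. Thus Theorem \ref{main} holds with these schedules admitted as well.

\section{Conclusion}

Each of the two cases of $1|(p,p,b_j)|L_{\max}$ rests on one fact. For agreeable instances, leaders that are larger than their closers need only be counted. For disagreeable instances, once the shape and lower bounds on the job numbers in its positions are fixed, one schedule minimizes all start times together. Both facts use the monotone relation between $b_j$ and $d_j$. To our knowledge the complexity of the problem without this relation is still open.

\begin{thebibliography}{9}

\bibitem{CZ21}
B.~Chen and X.~Zhang.
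Scheduling coupled tasks with exact delays for minimum total job completion time.
\emph{Journal of Scheduling}, 24:209--221, 2021.

\bibitem{GLLRK79}
R.~L. Graham, E.~L. Lawler, J.~K. Lenstra, and A.~H.~G. Rinnooy Kan.
Optimization and approximation in deterministic sequencing and scheduling: a survey.
\emph{Annals of Discrete Mathematics}, 5:287--326, 1979.

\bibitem{KSC20}
M.~Khatami, A.~Salehipour, and T.~C.~E. Cheng.
Coupled task scheduling with exact delays: literature review and models.
\emph{European Journal of Operational Research}, 282:19--39, 2020.

\bibitem{K26}
W.~Kubiak.
On scheduling coupled tasks with exact delays to minimize maximum lateness.
arXiv:2602.20010, 2026.

\bibitem{LAW17}
A.~A. Lazarev, D.~I. Arkhipov, and F.~Werner.
Scheduling jobs with equal processing times on a single machine: minimizing maximum lateness and makespan.
\emph{Optimization Letters}, 11:165--177, 2017.

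\bibitem{OP97}
A.~J. Orman and C.~N. Potts.
On the complexity of coupled-task scheduling.
\emph{Discrete Applied Mathematics}, 72:141--154, 1997.

\bibitem{WG00}
A.~P.~M. Wagelmans and A.~E. Gerodimos.
Improved dynamic programs for some batching problems involving the maximum lateness criterion.
\emph{Operations Research Letters}, 27:109--118, 2000.

\end{thebibliography}

\end{document}
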